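# The Price of Leaderboards in Competitions and Online Learning with Strategic Forecasters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frongillo, Gomez, Thilagar, and Waggoner showed that Multiplicative Weights selects a good forecaster, and has low regret, whenever forecasters avoid dominated reports. We determine how much can be gained from any other *leaderboard*, meaning any monotone rule applied to differences between total quadratic scores. Fix the number of forecasters and the failure probability. Every $\gamma$-approximately truthful leaderboard needs $\Omega(1/(\gamma\epsilon))$ events to select an $\epsilon$-optimal forecaster, so their tradeoff is optimal. On noiseless outcomes, where honest forecasters need one event and Multiplicative Weights needs $\Theta(\epsilon^{-2})$, the best leaderboard needs $\Theta(\epsilon^{-3/2})$. In online learning with one correct expert, where honest experts allow constant regret, the best anonymous leaderboard has regret $\Theta(T^{1/3})$.

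## 1 Introduction

A forecasting competition typically reduces each entry to a total score and awards its prize by comparing totals. This gives contestants reasons to misreport. Under Simple Max, which picks the highest total, forecasters may exaggerate [9], and those who expect to lead may hedge [10]. In very large fields, equilibrium reports become completely extreme [5].

Frongillo et al. [4] showed that Multiplicative Weights controls these distortions: with learning rate $\eta$, every undominated report is within $4\eta$ of the forecaster's belief. They deduce that $O(\log(n)/\epsilon^2)$ events suffice to select an $\epsilon$-optimal forecaster among $n$. They also obtain regret $O(\sqrt{T\log n})$ against strategic experts, extending work in [11, 3]. Both bounds match the worst case for honest forecasters, and they conclude that strategic behavior has no price. Their analysis has since been extended to correlated events [6] and to a family of perturbed leaders [12]. The exactly truthful alternatives in [13, 7] hold a lottery for each event, and their guarantees are polynomial in $n$.

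Two kinds of improvement remain possible. First, keeping reports within a small $\gamma$ of beliefs costs $O(\log(n)/(\gamma\epsilon))$ events in [4], where this tradeoff and the use of other regularizers are left open. Second, many instances are much easier than the worst case when forecasters are honest, and one would like them to stay easy.

We settle both questions for leaderboards. This class contains Simple Max, Follow the Regularized Leader (FTRL) with every regularizer, and Follow the Perturbed Leader (FTPL) with every noise distribution. To our knowledge, no lower bound beyond the nonstrategic one was known for it.

Our central result measures the misreporting that a decisive leaderboard must permit (§3). Suppose a lead of $D$ points wins with probability $1-\delta$. Then some undominated report misstates $k$ events by an average of order

$$\frac{\log(1/\delta)}{D+\sqrt{kD}},$$

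and the numerator becomes $\log(n/\delta)$ in large fields. We match this for all $k$ at once by occasionally lowering the learning rate of Multiplicative Weights at random. For fixed $n$ and $\delta$, the consequences for competitions (§4) and online learning (§5) are as follows.

| | Honest forecasters | Guarantee in [4] | Best leaderboard |
|---|---|---|---|
| Events, with reports within $\gamma\le\epsilon/10$ of beliefs | $\Theta(\epsilon^{-2})$ | $O(1/(\gamma\epsilon))$ | $\Theta(1/(\gamma\epsilon))$ |
| Events, with noiseless outcomes | $1$ | $O(\epsilon^{-2})$ | $\Theta(\epsilon^{-3/2})$ |
| Regret, with one correct expert | $O(1)$ | $O(T^{1/2})$ | $\Theta(T^{1/3})$ |

Strategic behavior therefore does have a price on a leaderboard. In the worst case it is hidden by sampling error. On easy instances it is the dominant cost, and no choice of regularizer or noise removes it.

## 2 Model and Preliminaries

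We use the model of [4]. There are $m$ independent binary events with outcomes $y\in\{0,1\}^m$ and true probabilities $\theta\in[0,1]^m$. Each of $n\ge2$ forecasters regards the events as independent, holds a fixed belief $p_i\in[0,1]^m$, and submits a report $r_i\in[0,1]^m$. The quadratic score is $S(r,y)=1-(r-y)^2$, and the *total* of a report is

$$Q(r,y)=\sum_t S(r_t,y_t)=m-\|r-y\|^2 .$$

Unmarked norms are Euclidean. Throughout, $0<\delta\le1/3$ and $L=\ln(2n/\delta)$.

### 2.1 Truthfulness and accuracy

A mechanism maps reports and outcomes to a random winner. A forecaster's utility is her probability of winning when $y$ is drawn from her own belief. A report is *undominated* if no other report has strictly higher utility against every profile of rival reports.

**Definition 1** ([4])**.** A mechanism is **$\gamma$-approximately truthful** if, for every forecaster and belief $p$, undominated reports exist and all satisfy $\|r-p\|_\infty\le\gamma$.

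**Definition 2** ([4])**.** Forecaster $i$ is **$\epsilon$-optimal** if $\|p_i-\theta\|^2\le\min_j\|p_j-\theta\|^2+\epsilon m$. A mechanism is **$(\epsilon,\delta)$-accurate** in a setting $(p_1,\dots,p_n,\theta)$ if, for every profile of undominated reports, the winner is $\epsilon$-optimal with probability at least $1-\delta$.

We call a setting **noiseless** if $\theta\in\{0,1\}^m$, as when test labels are determined by the inputs. The forecasters may still be uncertain. Given the true beliefs, Simple Max selects a best forecaster in every noiseless setting, for every $m$.

Differences between totals are affine in $y$. Hoeffding's lemma therefore gives, for all reports $v,v'$ and all $\lambda\ge0$,

$$\mathbb E_{y\sim p}\,e^{\lambda(Q(v,y)-Q(v',y))}\le\exp\!\Big(\lambda\|v'-p\|^2-\lambda\|v-p\|^2+\tfrac{\lambda^2}{2}\|v-v'\|^2\Big).\tag{1}$$

The right side is at most $1$ when $v'=p$ and $\lambda\le2$.

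### 2.2 Leaderboards

Let $\Delta_n$ be the simplex of distributions over forecasters.

**Definition 3.** A **leaderboard** is a Borel map $F:\mathbb R^n\to\Delta_n$ such that $F_i(q)$ is nondecreasing in $q_i$, and $F(q+z\mathbf 1)=F(q)$ for all real $z$. As a mechanism, it draws the winner from $F(q)$, where $q_j=Q(r_j,y)$.

We do not assume continuity or symmetry among forecasters. FTRL qualifies because it is the gradient of a convex function and is unaffected by a common shift. Multiplicative Weights with rate $\eta$ is the case $F_i(q)\propto e^{\eta q_i}$. We write $F_i(x,q_{-i})$ to display $i$'s own total first.

**Definition 4.** For a positive integer $D$, a leaderboard has **resolution** $(D,\delta)$ if $F_i(q)\ge1-\delta$ whenever $q\in\{0,\dots,m\}^n$ and $q_i\ge q_j+D$ for all $j\ne i$.

We will produce undominated reports in two ways. A *conjecture* is a distribution over rival reports, independent of $y$. A best response to a conjecture is undominated, since a report dominating it would also do strictly better on average. Also, a forecaster whose belief lies in $\{0,1\}^m$ expects a perfect total from reporting it, so that report is undominated by monotonicity.

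An accurate leaderboard must be both decisive and close to truthful.

**Lemma 1.** Suppose a leaderboard is $(\epsilon,\delta)$-accurate in all noiseless settings, and let $D=\lfloor\epsilon m\rfloor+1$. Then it has resolution $(D,\delta)$, and every undominated report satisfies $\|r-p\|_1\le3D$.

*Proof.* For any outcome $y=\theta$, truthful forecasters with beliefs in $\{0,1\}^m$ can realize any totals in $\{0,\dots,m\}^n$. Accuracy then gives the resolution. It also shows that, at such totals, a forecaster trailing by $D$ wins with probability at most $\delta$.

Let $r$ be undominated for forecaster $i$ with belief $p$, and fix $y=\theta$. Give all her rivals a belief in $\{0,1\}^m$ with total $w$, reported truthfully.

- If $Q(r,y)\ge Q(p,y)+2D+1$, take $w=\lceil Q(p,y)\rceil+D$. Then $i$ is not $\epsilon$-optimal. But her total is at least $w+D$, so she wins with probability at least $1-\delta$.
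- If $Q(r,y)\le Q(p,y)-2D-1$, take $w=\lfloor Q(p,y)\rfloor-D$. Then only $i$ is $\epsilon$-optimal. But her total is at most $w-D$, so she wins with probability at most $\delta$.

Both cases contradict accuracy, so $|Q(r,y)-Q(p,y)|\le2D+1$ for every $y$. The maximum and minimum of this difference over $y$ are $2\|r-p\|_1$ apart. ∎

## 3 A Tight Analysis of Misreporting

### 3.1 Upper bound

Under Multiplicative Weights, a leader's chance of losing decays exponentially in her lead. She is therefore equally averse to risk however far ahead she is, and she hedges even toward hopeless rivals. A heavier tail removes this incentive.

**Definition 5.** The leaderboard $M_{\eta,\delta}$ runs Multiplicative Weights with a rate $\lambda$ drawn after reports are submitted. With probability $1-\delta/2$ it sets $\lambda=\eta$. Otherwise $\lambda$ is uniform on $(0,\eta)$.

Mixtures of learning rates are familiar as a route to adaptive regret bounds [8]; here their purpose is to change incentives. We first refine the one-event calculation of [4] by keeping track of the distance to each rival.

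**Lemma 2.** Let $\pi_j\propto\exp(\lambda(o_j+Q(r_j,y)))$, where $0<\lambda\le1/8$ and the $o_j$ are constants. Let forecaster $i$ have belief $p$ and report $r=p+u$, and put $P_j=\mathbb E_{y\sim p}[\pi_i\pi_j]$. Then for each event $t$,

$$\frac{u_t}{2}\,\frac{\partial\,\mathbb E\pi_i}{\partial r_t}\le\lambda\sum_{j\ne i}P_j\big(\lambda|r_{jt}-r_t|\,|u_t|-u_t^2\big).$$

In particular, the left side is negative whenever $|u_t|>\lambda$.

*Proof.* Let $w=\pi_i(1-\pi_i)=\sum_{j\ne i}\pi_i\pi_j$. Differentiating gives

$$\tfrac12\,\partial_{r_t}\mathbb E\pi_i=\lambda\,\mathbb E[w(y_t-p_t)]-\lambda u_t\,\mathbb Ew.$$

Treat $y_t$ as a variable in $[0,1]$. Then

$$|\partial_{y_t}w|\le|\partial_{y_t}\pi_i|\le2\lambda\sum_{j\ne i}\pi_i\pi_j|r_{jt}-r_t|.$$

Also $|\partial_{y_t}\ln\pi_j|\le2\lambda$, so each $\pi_i\pi_j$ varies by a factor of at most $e^{4\lambda}<2$ over this interval. By independence,

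$$\big|\mathbb E[w(y_t-p_t)]\big|=p_t(1-p_t)\,\big|\mathbb E[w|_{y_t=1}-w|_{y_t=0}]\big|\le\lambda\sum_{j\ne i}P_j|r_{jt}-r_t|.\qquad∎$$

**Theorem 1.** Let $\eta\le1/8$. Under $M_{\eta,\delta}$, undominated reports exist and satisfy

$$\|r-p\|_\infty\le\eta\qquad\text{and}\qquad\|r-p\|\le8\sqrt{\eta L}.$$

For all reports and outcomes, the winner trails the highest total by less than $L/\eta$ with probability at least $1-\delta$.

*Proof.* At rate $\eta$, a forecaster trailing by at least $L/\eta$ wins with probability at most $\delta/(2n)$. This gives the last claim. Best responses exist by continuity. If $|r_t-p_t|>\eta$, Lemma 2 shows that moving $r_t$ to distance $\eta$ from $p_t$ helps strictly against all rival reports.

For the Euclidean bound, let $U$ be the forecaster's utility against arbitrary rival reports, and let $u=r-p$. It suffices to show that $\langle u,\nabla U\rangle<0$ whenever $\|u\|^2>64\eta L$, since shrinking $u$ to length $8\sqrt{\eta L}$ then strictly dominates. By Lemma 2 and Cauchy–Schwarz,

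$$\tfrac12\langle u,\nabla U\rangle\le\|u\|\sum_{j\ne i}I_j,\qquad I_j=\mathbb E_\lambda\Big[\lambda P_j(\lambda)\big(\lambda\|r_j-r\|-\|u\|\big)\Big].$$

Fix $j$ and put $d=\|r_j-r\|$. If $\eta d<\|u\|$, then $I_j<0$ immediately. Otherwise $d\ge8\|u\|$, and $z:=d\|u\|\ge\|u\|^2/\eta>64L>88$.

*Positive contribution.* The integrand is positive only when $\lambda d^2>z$. We have $\|r_j-p\|^2-\|u\|^2\ge d^2-2d\|u\|\ge\frac34d^2$, so (1) gives

$$P_j(\lambda)\le\mathbb E[\pi_j/\pi_i]\le e^{-\lambda d^2/2}.$$

These rates therefore contribute at most $z^2e^{-z/2}/d^3$.

*Negative contribution.* Consider the rates $\lambda\le1/d^2$. They lie below $\eta$ because $\eta d^2\ge z$, and they satisfy $\lambda d\le\|u\|/2$. By Jensen's inequality and (1),

$$\mathbb E\ln\sum_l e^{\lambda(Q(r_l,y)-Q(p,y))}\le\ln n,$$

so $\mathbb E\ln\pi_l\ge-\lambda\|r_l-p\|^2-\ln n$ for every $l$. Since $\|u\|^2+\|r_j-p\|^2\le2d^2$, another use of Jensen gives $P_j(\lambda)\ge e^{-2}n^{-2}$. These rates therefore contribute at most

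$$-\frac{\delta}{2\eta}\cdot\frac1{2d^4}\cdot\frac1{e^2n^2}\cdot\frac{\|u\|}2\le-\frac{\delta}{60\,n^2z\,d^3},$$

where we used $\|u\|/(\eta d)\ge1/z$.

Finally, $n^2/\delta\le e^{2L}\le e^{z/32}$ and $60z^3\le e^{z/4}$. The negative contribution is thus the larger, and $I_j<0$. ∎

For $D\ge8L$, take $\eta=L/D$. The resolution is then $(D,\delta)$, and the average misreport on any $k$ events is at most

$$\min\Big\{\frac LD,\frac{8L}{\sqrt{kD}}\Big\}=O\Big(\frac{L}{D+\sqrt{kD}}\Big).$$

### 3.2 Lower bound

We now show that no leaderboard does better.

**Warmup: two forecasters.** We begin with an informal calculation. Alice believes that $k$ events are fair coins. Her chance of winning, as a function of her lead, rises and levels off within $O(D)$ points. Somewhere in that range her coefficient of risk aversion is therefore of order $1/D$.

Suppose she expects Bob to report $\frac12+a$ on the coins. Moving a fraction $\alpha$ of the way toward him costs $\alpha^2a^2k$ in expected lead and saves about $2\alpha a^2k$ in variance. She will thus choose $\alpha\approx1/D$. Bob's error gives her an expected lead of $a^2k$, which must remain $O(D)$, so $a$ can be as large as about $\min\{1,\sqrt{D/k}\}$. Her misreport is then $\alpha a\approx1/(D+\sqrt{kD})$.

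**General leaderboards.** A proof must allow for discontinuous rules, for many rivals, and for a forecaster who concentrates her misreporting on other events. The following proposition handles these issues and is proved in Appendix A.

**Proposition 1.** Let $k\ge1$ and $200\le\ell\le D$ be integers. Let $F$ be a leaderboard satisfying one of the following conditions.

- **(a)** For some $i$, the function $f(x)=F_i(x,\mathbf 0)$ satisfies $f(8D)-f(0)\ge\frac16$ and $f(8D)-f(D)\le e^{-\ell}$.
- **(b)** We have $n\ge e^\ell\ge D^{16}$, and $\mathbb E F_i(D,-b_{-i})\ge\frac12$ for every $i$, where the $b_j$ are independent $\mathrm{Binomial}(\ell,\frac12)$ variables.

Let $p\in\{\frac12,1\}^m$ have at least $k+\ell$ entries equal to $\frac12$ and at least $5D$ entries equal to $1$. Let $B$ be any set of $k$ events with $p_t=\frac12$. Then some forecaster, when her belief is $p$, has an undominated report with

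$$\frac1k\sum_{t\in B}|r_t-p_t|\ge\frac{10^{-8}\,\ell}{D+\sqrt{kD}}.$$

Our lower bounds use the following logarithmic factor:

$$\Lambda=\begin{cases}\max\{\ln n,\ \ln(1/\delta)\}&\text{if }n\ge m^{16},\\ \ln(1/\delta)&\text{otherwise.}\end{cases}$$

If $n\le1/\delta$ or $n\ge m^{16}$, then $L\le3\Lambda$. In all cases $L=O(\Lambda\log m)$.

**Theorem 2.** There is an absolute constant $c_1>0$ such that the following holds. If a leaderboard has resolution $(D,\delta)$ with $D\le c_1m$, then for every $1\le k\le m/2$, some undominated report misstates $k$ events by an average of at least

$$c_1\,\frac{\min\{\Lambda,D\}}{D+\sqrt{kD}}.$$

*Proof.* Choose $i$ with $f(0)\le\frac12$. Since $f(D)\ge\frac23$, the first inequality in (a) holds for $D$ and for every larger integer.

Suppose $\min\{\Lambda,D\}<200$. The increments of $f$ sum to at most $1$, so $f(8D')-f(D')\le e^{-200}$ for some $D'=200\cdot8^jD$ with $0\le j\le e^{200}$. Apply (a) with $D'$ and $\ell=200$.

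Otherwise let $\ell=\min\{D,\lfloor\Lambda\rfloor\}$. If $\Lambda=\ln(1/\delta)$, then $f(8D)-f(D)\le\delta\le e^{-\ell}$, so (a) holds. If instead $\Lambda=\ln n$ and $n\ge m^{16}$, then $n\ge e^\ell\ge\min\{e^D,m^{16}/e\}\ge D^{16}$. The rest of (b) follows from the resolution after shifting all totals by $\ell$.

In each case, $m$ events are enough for Proposition 1 when $c_1$ is small. ∎

## 4 The Event Complexity of Leaderboards

### 4.1 Event complexity upper bound

The Euclidean bound in Theorem 1 does not grow with $m$. This allows a much larger learning rate than the one in [4].

**Theorem 3.** Let $m\ge L$ and $\eta=\frac18(L/m)^{1/3}$. For all undominated reports and every outcome $y$, the winner $i$ of $M_{\eta,\delta}$ satisfies

$$Q(p_i,y)\ge\max_jQ(p_j,y)-20\,m^{1/3}L^{2/3}$$

with probability at least $1-\delta$. In particular, the mechanism is $(\epsilon,\delta)$-accurate in all noiseless settings when $m\ge90L/\epsilon^{3/2}$.

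*Proof.* The quadratic score is $2$-Lipschitz, so Theorem 1 gives

$$|Q(r_j,y)-Q(p_j,y)|\le2\sqrt m\,\|r_j-p_j\|\le16\sqrt{m\eta L}$$

for every $j$. With probability at least $1-\delta$, the gap is therefore at most $L/\eta+32\sqrt{m\eta L}\le20m^{1/3}L^{2/3}$. ∎

This also improves the guarantee in general settings. By Hoeffding's inequality, the same mechanism is always $(\epsilon,3\delta)$-accurate for

$$\epsilon=\sqrt{\frac{\ln(n/\delta)}{2m}}+\sqrt{\frac{\ln(1/\delta)}{2m}}+20\Big(\frac Lm\Big)^{2/3}.$$

For fixed $\delta$, as $n\to\infty$ and $\epsilon\to0$, it needs only $(\frac12+o(1))\ln(n)/\epsilon^2$ events. The corresponding constant in [4] is $200$.

### 4.2 Event complexity lower bound

Lemma 1 limits how much an accurate leaderboard can let forecasters misreport, while Theorem 2 forces them to misreport. Comparing the two gives our main result for competitions.

**Theorem 4.** There is an absolute constant $c>0$ such that the following holds for $\epsilon\le c$ and $m\ge1/c$. If a leaderboard is $(\epsilon,\delta)$-accurate in all noiseless settings, then

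$$m\ge\frac{c\,\Lambda}{\epsilon^{3/2}}.$$

If it is also $\gamma$-approximately truthful, then

$$m\ge\frac{c\,\Lambda}{\gamma\epsilon}.$$

*Proof.* Let $D=\lfloor\epsilon m\rfloor+1\le2cm$. Lemma 1 and Theorem 2 with $k=\lfloor m/2\rfloor$ give

$$3D\ge\frac{c_1}4\min\{\Lambda,D\}\sqrt{m/D}.$$

For small $c$, this forces $\Lambda<D$. Since $\Lambda>1$, we have $D\ge2$, and hence $D\le2\epsilon m$. The display now gives $(2\epsilon m)^{3/2}\ge c_1\Lambda\sqrt m/12$, which is the first claim. Taking $k=1$ instead gives $\gamma\ge c_1\Lambda/(2D)\ge c_1\Lambda/(4\epsilon m)$. ∎

The first bound assumes nothing about truthfulness and matches Theorem 3. The second matches the $20L/(\gamma\epsilon)$ events that Multiplicative Weights uses for $\gamma\le\epsilon/10$ [4]. Both are tight up to a factor $O(L/\Lambda)$.

### 4.3 The Multiplicative Weights baseline

Retuning Multiplicative Weights cannot achieve Theorem 3.

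**Proposition 2.** Under the accuracy hypotheses of Theorem 4, Multiplicative Weights requires $m\ge cL/\epsilon^2$, whatever its rate $\eta$.

*Proof.* Let $D$ be as above, and let $f(x)=1/(1+(n-1)e^{-\eta x})$. From $f(D)\ge1-\delta$ we get $e^{\eta D}\ge e^L/6\ge e^{L/4}$. We also get $(\ln f')'=\eta(1-2f)\le-\eta/3$ on $[D,\infty)$.

Consider a forecaster with belief $\frac12$ on $\lfloor m/3\rfloor$ events and $1$ on the rest. Let $r$ be her best response to rivals who all report $0$ everywhere. She reports $1$ where she is certain, so under her belief she always leads by at least $m/3\ge D$.

On an uncertain event $t$, her lead is larger by $2r_t$ when $y_t=1$ than when $y_t=0$. The first-order condition therefore gives $r_t\le(1-r_t)e^{-2\eta r_t/3}$. So either $r_t\le\frac14$ or $\frac12-r_t\ge\frac12\tanh(\eta/12)$. In both cases $\frac12-r_t\ge\min\{\eta,1\}/25$.

Lemma 1 now yields $300D\ge m\min\{\eta,1\}$. As $D\le2cm$, we must have $\eta<1$. Hence $300D\ge mL/(4D)$, and $D\le2\epsilon m$ completes the proof. ∎

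## 5 Online Learning with a Correct Expert

### 5.1 Regret and incentives

Now there are $T$ rounds, with one event per round. An **online leaderboard** is a sequence of leaderboards $F^0,\dots,F^T$. In round $t$ it follows an expert drawn from $\pi^t=F^{t-1}(q^{t-1})$, where $q^{t-1}$ lists the totals so far. In this section we assume the rules are *anonymous*: permuting the totals permutes the probabilities. This covers FTRL and FTPL with any schedule of symmetric regularizers, noise distributions, and learning rates.

Incentives are as in [4]. In round $t$, expert $i$ values some nonzero, nonnegative combination of $\pi_i^{t+1},\dots,\pi_i^{T+1}$. She chooses a plan for the remaining rounds that is undominated given the history, and submits its first entry. She may choose a new plan in the next round. Regret is measured against beliefs:

$$\mathrm{Reg}=\max_i\sum_tS(p_{it},y_t)-\sum_t\sum_j\pi^t_jS(r_{jt},y_t).$$

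An instance is **well-specified** if $y\sim\theta$ and some expert, say expert 1, has $p_1=\theta$. Put

$$\mathcal E=\mathbb E\sum_t\sum_j\pi_j^t(r_{jt}-\theta_t)^2 .$$

By (1) with $\lambda=2$, we have $0\le\mathbb E\max_i\,[Q(p_i,y)-Q(\theta,y)]\le\frac12\ln n$. Therefore

$$\mathcal E\le\mathbb E\,\mathrm{Reg}\le\mathcal E+\tfrac12\ln n.\tag{2}$$

Let $\mathrm{Reg}^*$ be the supremum of $\mathbb E\,\mathrm{Reg}$ over well-specified instances, incentives, and undominated play.

### 5.2 The optimal regret

**Theorem 5.** For $T\ge\ln n$, Multiplicative Weights with a suitable rate has $\mathrm{Reg}^*\le17\,T^{1/3}\ln^{2/3}n$. With honest experts, rate $1/8$ gives expected regret at most $17\ln n$.

Conversely, there is an absolute constant $c>0$ such that, for $T\ge1/c$, every online leaderboard has $\mathrm{Reg}^*\ge c\,T^{1/3}$. If also $16\ln T\le\ln n\le cT$, then $\mathrm{Reg}^*\ge c\,T^{1/3}\ln^{2/3}n$.

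*Proof.* **Upper bound.** We use the standard exponential potential [2]. Let $\eta\le1/8$. Apply Lemma 2 to each future selection, with the current totals as the constants $o_j$. It shows that undominated play has $|r_{1t}-\theta_t|\le\eta$. Define

$$W_t=\sum_j\exp\Big(\eta q_j^t-\eta\sum_{s\le t}S(\theta_s,y_s)\Big).$$

Conditional on the history and the current reports, (1) gives

$$\mathbb E[W_t/W_{t-1}]\le\sum_j\pi^t_j\,e^{-(\eta-\eta^2/2)(r_{jt}-\theta_t)^2}\le1-\frac\eta2\sum_j\pi_j^t(r_{jt}-\theta_t)^2 .$$

Thus $\mathbb E\ln W_T\le\ln n-\eta\mathcal E/2$. The term of expert 1 gives $\mathbb E\ln W_T\ge-\eta^3T$. Hence

$$\mathcal E\le\frac{2\ln n}{\eta}+2\eta^2T,$$

and the second term is absent for honest experts. Take $\eta=\frac18(\ln(n)/T)^{1/3}$, or $\eta=\frac18$ in the honest case, and apply (2).

**Lower bound.** Set $\ell=200$ for the first claim and $\ell=\lfloor\ln n\rfloor$ for the second. Let $D=\lceil T^{1/3}\ell^{2/3}\rceil$ and $T_0=\lceil T/2\rceil$. For small $c$ we have $200\le\ell\le D\le T/25$. We may assume $\mathrm{Reg}^*<e^{-200}D$, as otherwise we are done.

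We first find a decisive round. Let $\theta=p_1=\mathbf 1$, and fix integers $0\le b_j\le\ell$. Each expert $j\ne1$ believes $0$ in the first $b_j$ rounds and after round $T_0$, and believes $1$ otherwise. All report truthfully, which is undominated. After round $T_0+x$, the totals equal $(x,-b_{-1})$ up to a shift. By monotonicity,

$$\sum_{x=1}^D\Big(1-F_1^{T_0+x}(D,-b_{-1})\Big)\le\mathrm{Reg}^*.$$

Take $b=0$ for the first claim, and average over independent $\mathrm{Binomial}(\ell,\frac12)$ values $b_j$ for the second. We obtain $s\in(T_0,T)$ with $\mathbb EF_1^s(D,-b_{-1})\ge1-e^{-200}$. By anonymity, $F^s$ satisfies condition (a) of Proposition 1 in the first case and condition (b) in the second.

Now consider a new instance, with $\theta_t=\frac12$ for $t\le T/4$ and $\theta_t=1$ afterward. *Every* expert has belief $\theta$. Through round $s$, each values only her selection probability under $F^s$. We will have all experts make the same reports, so their totals remain tied.

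In any round $t\le T/8$, each expert then faces a competition with rule $F^s$ on the events $t,\dots,s$. At least $\ell+1$ of these are fair coins, and at least $5D$ are certain. Proposition 1 with $B=\{t\}$ supplies an undominated plan with

$$|r_t-\tfrac12|\ge\frac{10^{-8}\,\ell}{2D}.$$

By anonymity, all experts may use this plan.

In later rounds, let them use any common undominated plan. While coins remain, one exists: take a best response to rivals who all lose the same uniformly random amount on the certain events, which makes utility continuous. Afterward, the truthful plan is undominated.

Whichever experts the algorithm follows, we obtain

$$\mathcal E\ge\lfloor T/8\rfloor\Big(\frac{10^{-8}\,\ell}{2D}\Big)^2=\Omega\big(T^{1/3}\ell^{2/3}\big).\qquad∎$$

## 6 Discussion

**Other regularizers and noise.** Frongillo et al. observed that their proofs fail for the Euclidean regularizer and for Gaussian noise. Sadeghi and Fazel [12] give a sufficient condition on the noise, which the Gaussian violates. Theorem 2 with $k=1$ gives a necessary condition on every leaderboard. If $\gamma<c_1/2$ and $D\le c_1m$, then $\gamma$-approximate truthfulness and resolution $(D,\delta)$ together require $\delta\ge e^{-2\gamma D/c_1}$. The chance of an upset can thus decay at most exponentially in the lead. The Euclidean regularizer allows no upsets at a lead of $1/\eta$, so it is excluded whenever $\lceil1/\eta\rceil\le c_1m$.

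**The logarithmic factor.** Our exponents of $\epsilon$, $\gamma$, and $T$ are tight for every $n\ge2$. We prove that the dependence on $\log n$ is necessary only in large fields. For intermediate $n$, a gap of at most $O(\log m)$, or $O(\log^{2/3}T)$ online, remains. We have not tried to optimize the constants in the lower bounds.

**Beyond leaderboards.** Our lower bounds do not cover mechanisms that inspect individual reports. Some restriction is necessary for the tradeoff in $\gamma$, because the Event Lotteries mechanism of [13] is exactly truthful. A designer who wants better rates must look beyond monotone comparisons of total quadratic scores.

**The solution concept.** As in [4], we require guarantees for all undominated play. The reports in our lower bounds are best responses to explicit conjectures, but those conjectures need not be correct. The online bound also lets experts revise their plans each round. We make no claim about equilibrium play, or about experts who commit to all reports in advance.

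## A Misreporting Lower Bound

Here we prove Proposition 1. We first show that a forecaster who never misreports much must be nearly indifferent to risk. We then show that her winning probability must change too slowly to satisfy (a) or (b).

For $x\ge0$, define

$$\sigma(x)=\tfrac12\min\{\sqrt x,\sqrt k\},\qquad\rho(x)=\sqrt x+x/\sqrt k,$$

and let $\rho(x)=0$ for $x<0$. Set

$$x_0=\frac\ell{16},\qquad x_1=3D,\qquad\mu=\frac{\ell}{8\rho(6D)},\qquad\Gamma=10^{-6}\mu\sqrt k.$$

From $200\le\ell\le D$ we get $1/D\le\mu\le\sigma(x_0)$ and $\sigma(x_0)\ge\frac12$. Also $\Gamma\ge10^{-8}k\ell/(D+\sqrt{kD})$.

In case (a), let $i$ be the given forecaster. In case (b), choose $i$ with $\mathbb EF_i(-b)\le1/n$. Suppose for contradiction that every undominated report of $i$ satisfies

$$\sum_{t\in B}|r_t-\tfrac12|\le\Gamma.\tag{3}$$

### A.1 A family of conjectures

Call an event a *coin* if $p_t=\frac12$. On coins, write $\xi_t=2y_t-1$, and let $N=\sum_{t\in B}\xi_t$. Let $Z$ be an exponential variable of rate $2$, conditioned on $Z\le D$.

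For $0\le a\le\frac12$ and $a^2k\le x\le4D$, the conjecture $\mathcal C(x,a)$ has the rivals behave as follows.

- On $B$, they all report $\frac12+a$.
- On a fixed set of $\ell$ other coins, they report uniformly random bits. The bits are shared among the rivals in case (a) and independent in case (b).
- On the remaining coins, they report $\frac12$.
- On the certain events, they all shade their reports so as to lose exactly $x-a^2k+Z\le5D$ points.

Let $b_j$ count rival $j$'s wrong bits. Each $b_j$ is $\mathrm{Binomial}(\ell,\frac12)$, and the vector of counts is independent of $y$. Rival $j$'s total exceeds $Q(p,y)$ by $aN-x-Z+\ell/4-b_j$.

By monotonicity, it is optimal for $i$ to report $1$ on the certain events. If she reports $\frac12+u_t$ on the coins, her total exceeds $Q(p,y)$ by

$$X_u=\sum_tu_t\xi_t-\|u\|^2 .$$

By (1), $\mathbb Ee^{2X_u}\le1$. Define

$$h(x)=\mathbb EF_i(x-\ell/4,-b_{-i}),\qquad\Phi(x)=\mathbb Eh(x+Z).$$

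Both functions are nondecreasing, and $\Phi$ is continuous because $Z$ has a density. By shift invariance, her optimal utility against $\mathcal C(x,a)$ is

$$V(x,a)=\max_u\ \mathbb E\,\Phi(x+X_u-aN).$$

The maximum over $|u_t|\le\frac12$ is attained. Every maximizer is undominated, and so obeys (3). Allowing arbitrary real $u_t$ does not raise the maximum, because clipping $u_t$ to $[-\frac12,\frac12]$ raises $X_u$ for both outcomes.

The next lemma is an envelope argument. It says that the noise $aN$ is worth at most $3a\Gamma$ points to her, in either direction.

**Lemma 3.** If $0\le a\le\frac12$, $a^2k\le x$, and $x+3a\Gamma\le4D$, then

$$V(x,0)\le V(x+3a\Gamma,a)\qquad\text{and}\qquad V(x,a)\le V(x+3a\Gamma,0).$$

*Proof.* Let $u$ be a best response to some $\mathcal C(x',a')$. Move her report and her rivals' reports on $B$ by the same amount $\kappa$. The random terms cancel:

$$X_{u+\kappa\mathbf 1_B}-(a'+\kappa)N=X_u-a'N-2\kappa\sum_{t\in B}u_t-\kappa^2k.$$

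If $|\kappa|k\le\Gamma$, then (3) gives $V(x',a')\le V(x'+3|\kappa|\Gamma,\,a'+\kappa)$. Apply this in small equal steps, moving $a'$ from $0$ to $a$, or from $a$ to $0$. Every intermediate pair defines a valid conjecture. ∎

Next, when $a=0$, she gains almost nothing by gambling on her own. The argument is in the spirit of Bell and Cover [1].

**Lemma 4.** For all $x$, $V(x,0)\le\Phi(x)+e^{-D}$.

*Proof.* Let $Z'$ be an unconditioned exponential variable of rate $2$. For every real $z$,

$$\Pr[X_u+Z'>z]=\mathbb E\min\{1,e^{2(X_u-z)}\}\le\min\{1,e^{-2z}\}=\Pr[Z'>z].$$

Hence $\mathbb Eh(x+X_u+Z')\le\mathbb Eh(x+Z')$. Replacing $Z'$ by $Z$ changes each side by at most $e^{-2D}$. ∎

### A.2 A comparison principle

**Lemma 5.** Let $\sigma\ge\frac12$, and let $Y=\sum_td_t\xi_t$ with $|d_t|\le1$ and $\sum_td_t^2\ge\sigma^2/4$. For $0<\lambda\le1$,

$$\mathbb E\cosh\big(\lambda\min\{|Y|,\sigma^2\}\big)\ge e^{\lambda^2\sigma^2/3000}.$$

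*Proof.* Let $\nu=\lambda\sigma$ and $J=\max\{1,\lfloor(\nu/36)^2\rfloor\}$. Either $J=1$ or $J\le\sigma^2/8$. We can therefore split the terms of $Y$ greedily into $J$ groups, each of variance at least $\sigma^2/(8J)$.

The fourth moment of a group's sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, the sum is at least $\sigma/(6\sqrt J)$ with probability at least $3/32>e^{-3}$. Hence $\Pr[Y\ge\sigma\sqrt J/6]\ge e^{-3J}$.

Since $\sigma\sqrt J/6\le\sigma^2$, the expectation is at least

$$1+e^{-3J}\big(\cosh(\nu\sqrt J/6)-1\big).$$

If $\nu<36$, this is at least $1+\nu^2/1500\ge e^{\nu^2/3000}$. Otherwise $\nu\sqrt J/6\ge6J$ and $J\ge\nu^2/2592$, so it is at least $e^{3J}/2\ge e^{\nu^2/3000}$. ∎

**Lemma 6.** Let $\phi:\mathbb R\to[0,1]$ be continuous and monotone, with $\max\{\phi(x_0),\phi(x_1)\}\ge A\ge2^{-\ell}/12$. Suppose that for each $x\in(x_0,x_1)$ there are a point $x'$ and a sum $Y$, as in Lemma 5 with $\sigma=\sigma(x)$, such that

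$$|x'-x|\le3\cdot10^{-6}\mu\,\sigma(x)\qquad\text{and}\qquad\mathbb E\,\phi(x'+Y)\le\phi(x)+e^{-D}.$$

Then for all $x\in(x_0,x_1)$,

$$\phi(x)\ge\frac{A\,e^{-\ell/8}}{12D}\min\{x-x_0,\ x_1-x\}.$$

*Proof.* Define

$$\beta(x)=\int_{x_0}^xe^{\mu\rho(z)}\,dz\qquad\text{or}\qquad\beta(x)=e^{\ell/8}\int_x^{x_1}e^{-\mu\rho(z)}\,dz,$$

according as $\phi$ is nondecreasing or nonincreasing. In both cases $\beta$ is convex, and $1\le|\beta'|\le e^{\ell/8}$ on $[0,6D]$. With $H=12De^{\ell/8}$, we have $\beta\le H/2$ on that interval.

Let $\bar\beta$ be $\beta$ clipped to $[0,H]$, and let $\tau=A/H$. Then $\phi\ge\tau\bar\beta$ outside $(x_0,x_1)$. It suffices to prove the same inequality inside.

Fix $x\in(x_0,x_1)$, and put $\sigma=\sigma(x)$ and $\lambda=\mu/(5\sigma)\le1$. Since $|x'-x|\le\sigma^2\le x/4$, the interval $[x'-\sigma^2,x'+\sigma^2]$ lies in $[x/2,3x/2]$. On the latter interval $1/(5\sigma)\le\rho'\le1/\sigma$, so

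$$\lambda\le\beta''/|\beta'|\le5\lambda .$$

Write $w=|\beta'(x')|\ge1$. Integrating these bounds gives

$$\frac{\beta(x'+z)+\beta(x'-z)}2\ge\beta(x')+\frac w\lambda(\cosh\lambda z-1)\qquad\text{for }0\le z\le\sigma^2,\tag{4}$$

and

$$\beta(x)\le\beta(x')+\frac w{5\lambda}\big(e^{5\lambda|x-x'|}-1\big)\le\beta(x')+\frac w{5\lambda}\big(e^{\mu^2/75000}-1\big).\tag{5}$$

Clipping does no harm to symmetric averages. For $z\ge0$ and $z'=\min\{z,\sigma^2\}$,

$$\bar\beta(x'+z)+\bar\beta(x'-z)\ge\beta(x'+z')+\beta(x'-z').\tag{6}$$

Indeed, if both values $\beta(x'\pm z)$ are at most $H$, this follows from convexity. Otherwise the left side is at least $H$ and the right side is at most $H$.

Since $Y$ is symmetric, (4)–(6) and Lemma 5 give

$$\mathbb E\bar\beta(x'+Y)-\bar\beta(x)\ge\frac{4w}{5\lambda}\big(e^{\mu^2/75000}-1\big)\ge\frac{\mu}{37500}.$$

If $\phi-\tau\bar\beta$ were negative somewhere, it would attain its global minimum at some $x\in(x_0,x_1)$. At that point,

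$$\mathbb E\phi(x'+Y)-\phi(x)\ge\frac{\tau\mu}{37500}\ge\frac{2^{-D}e^{-D/8}}{10^7D^2}>e^{-D},$$

because $D\ge200$. This contradicts the hypothesis. ∎

### A.3 Completing the proof

For $x\in(x_0,x_1)$, put $\sigma=\sigma(x)$ and $a=\sigma/\sqrt k\le\frac12$. Then

$$3a\Gamma=3\cdot10^{-6}\mu\sigma\le\sigma^2=a^2k\le x/4,$$

so Lemma 3 applies both at $x$ and at $x-3a\Gamma$.

**Case (a).** Here $\Phi(x)=\mathbb Ef(x+Z+b-\ell/4)$ for a single binomial variable $b$. In particular, $\Phi\le f(8D)$ on $(-\infty,6D]$. Let

$$\phi=\max\{f(8D)-\Phi,\,0\}.$$

The event $\{b=0,\ Z\le3\ell/16\}$ has probability at least $2^{-\ell-1}$. Condition (a) therefore gives

$$\phi(x_0)\ge2^{-\ell}/12\qquad\text{and}\qquad\phi(2D)\le f(8D)-f(D)\le e^{-\ell}.$$

Let $x'=x+3a\Gamma\le4D$, let $u$ be a best response to $\mathcal C(x',a)$, and write $\Xi=x'+X_u-aN$. By Lemma 3,

$$\Phi(x)\le V(x,0)\le V(x',a)=\mathbb E\,\Phi(\Xi).$$

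Cauchy–Schwarz gives $\mathbb Ee^{X_u-aN}\le(\mathbb Ee^{2X_u}\,\mathbb Ee^{-2aN})^{1/2}\le e^{\sigma^2}\le e^D$. Hence $\Pr[\Xi>6D]\le e^{-D}$.

Next, $\Xi\le x'+Y$, where $Y=\sum_tu_t\xi_t-aN$. The coefficients of $Y$ have absolute value at most $1$. By (3), its variance is at least

$$(ak-\Gamma)^2/k=(\sigma-10^{-6}\mu)^2\ge\sigma^2/4 .$$

Since $\phi$ is nonincreasing,

$$\mathbb E\phi(x'+Y)\le\mathbb E\phi(\Xi)\le f(8D)-\mathbb E\Phi(\Xi)+e^{-D}\le\phi(x)+e^{-D}.$$

Lemma 6 now gives $\phi(2D)\ge2^{-\ell}e^{-\ell/8}/144>e^{-\ell}$, a contradiction.

**Case (b).** By the choice of $i$,

$$h(\ell/4)=\mathbb E[F_i(-b)\mid b_i=0]\le2^\ell/n\le e^{-\ell/4}.$$

Hence $\Phi(\ell/8)\le h(\ell/4)+\Pr[Z>\ell/8]\le2e^{-\ell/4}$. Condition (b) also gives $\Phi(x_1)\ge\frac12$.

Let $x'=x-3a\Gamma$ and $Y=-aN$, which has variance $\sigma^2$. By Lemmas 3 and 4,

$$\mathbb E\,\Phi(x'+Y)\le V(x',a)\le V(x,0)\le\Phi(x)+e^{-D}.$$

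Apply Lemma 6 to $\phi=\Phi$ with $A=\frac12$. Since $D\le e^{\ell/16}$,

$$\Phi(\ell/8)\ge\frac{e^{-\ell/8}}{24D}\cdot\frac\ell{16}\ge\frac{\ell}{384}\,e^{-3\ell/16}>2e^{-\ell/4},$$

again a contradiction.

So (3) fails for some undominated report, which proves Proposition 1. ∎
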